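# Limit Cycles and Exact Rates for First-Order Value Iteration in Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The FOM-VI algorithm of Grand-Clément and Kroer solves $s$-rectangular robust Markov Decision Processes (MDPs). It takes $\ell^q$ primal-dual steps before its $\ell$-th value update, and averages its iterates with weights $t^p$. Its known rate, $O(T^{-q/(q+1)})$ after $T$ steps, ignores $p$ and says nothing for $q=0$. In experiments $p$ matters, $q$ hardly does, and $q=0$ works. We determine the role of both parameters.

For every discount factor and every bounded sequence of epoch lengths, we construct a four-state ellipsoidal instance on which FOM-VI oscillates forever and returns a suboptimal policy. The same construction shows that the exponent $q/(q+1)$ is exact in the worst case. On almost every fixed ellipsoidal, Kullback-Leibler or polyhedral instance, however, epochs that grow arbitrarily slowly give the per-epoch rate of exact Value Iteration, and the output converges at the sharp rate $T^{-(p+1)}$. On these instances, lengthening the epochs only when needed gives accuracy $\epsilon$ in $O(\log\epsilon^{-1})$ steps.

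## 1 Introduction

We consider robust MDPs with $S$ states, $A$ actions and discount factor $\lambda\in(0,1)$. The decision maker picks a randomized policy $x$ to minimize the expected discounted cost. An adversary picks the transition kernel $y$ from an $s$-rectangular set $\mathbb P=\times_s\mathbb P_s$. The optimal value vector is the fixed point of an operator that solves one saddle-point problem per state, so it can be computed by Value Iteration (VI) [15].

Grand-Clément and Kroer [8] proposed to replace each exact update by an *epoch* of $T_\ell=\ell^q$ warm-started primal-dual steps, and to return the average of all iterates with weights $t^p$. They prove that this algorithm, FOM-VI, has a duality gap of $O(T^{-q/(q+1)})$ after $T$ steps. They also report two observations that this bound does not explain. Increasing weights are much better than uniform ones. The choices $q=0,1,2$ perform about equally well, although $q=0$ has no guarantee.

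We ask how long the epochs have to be, and which parameter determines the rate. We obtain three results.

**Bounded epochs fail for every discount factor.** A nondecreasing schedule works on all instances if and only if it is unbounded. This holds even for arbitrarily small $\lambda$, where the problem is close to a collection of static games. The failure comes from an explicit limit cycle, reached from the uniform policy and the nominal kernel with the stepsizes of [8]. The construction also shows that the worst-case rate is exactly $T^{-q/(q+1)}$.

**On a fixed instance the weights determine the rate.** For almost every instance, the iterates of epoch $\ell$ are within $O(\lambda^\ell)$ of a solution whenever $T_\ell\to\infty$. The gap of the output is $O(T^{-(p+1)})$ for every $q\ge1$, and this is sharp. For the choice $(p,q)=(2,2)$ used in [8], the rate is $T^{-3}$, against a guarantee of $T^{-2/3}$.

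**A linearly convergent schedule.** On the same instances, a simple adaptive rule keeps the epochs bounded and gives linear convergence in the total number of steps.

**Related work.** The closest results fall into three groups.

**First-order methods for robust MDPs.** To our knowledge the rate of [8] has not been improved or shown to be tight, and it is the rate quoted by Wolter and Sutter [16]. They obtain $O(1/T)$ value error and $O(1/T^2)$ policy loss for regularized $(s,a)$-rectangular problems. Lin et al. [10] give a different single-loop method with a sublinear rate. Ho et al. [9] compute exact Bellman updates quickly for structured sets, and we do not claim better running times than these specialized algorithms.

**Zero-sum Markov games.** Wei et al. [14] prove last-iterate convergence using value updates with vanishing stepsizes. Cen et al. [2] prove a linear rate for regularized games. Song et al. [11] show that optimistic gradient steps with exact policy evaluation converge linearly near a solution, and make this global by alternating with a slower method. Their result is the closest to our positive ones. We allow curved uncertainty sets, and need neither policy evaluation nor a second method, but we exclude a null set of instances.

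On the negative side, van der Wal [13] showed that simultaneous greedy policy iteration can cycle. Daskalakis et al. [4] showed that the usual convergence condition for extragradient fails in von Neumann's ratio game. Our cycle alternates between a matrix game and a ratio game.

**Error bounds and averaging.** Linear convergence of primal-dual methods under an error bound is standard for a fixed payoff matrix [1, 6], and we use that argument. Gao et al. [7] prove an $O(1/T)$ rate for polynomial weights and observe faster convergence in practice.

## 2 Preliminaries on Robust MDPs and FOM-VI

**Notation.** Unlabelled norms are Euclidean, $\Pi$ denotes Euclidean projection, and $e_j$ is a coordinate vector. The costs $c_{sa}$ are nonnegative, with maximum $c_\infty>0$. Each $\mathbb P_s\subseteq\Delta(S)^A$ is convex and compact. We write $z=(x,y)$ and $x_s\otimes v=(x_{sa}v)_a$.

**Value Iteration.** Let
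$$F^{x,y}(v)_s=\sum_a x_{sa}\big(c_{sa}+\lambda\langle y_{sa},v\rangle\big),\qquad F(v)_s=\min_{x_s\in\Delta(A)}\max_{y_s\in\mathbb P_s}F^{x,y}(v)_s,$$
and let $Z_s(v)$ be the set of saddle points of this problem. The operator $F$ is a $\lambda$-contraction for $\|\cdot\|_\infty$, with fixed point $v^*$. As in [8], we measure accuracy by
$$\operatorname{gap}(x,y)=\max_s\Big\{\max_{y'}F^{x,y'}(v^*)_s-\min_{x'}F^{x',y}(v^*)_s\Big\}.$$
This function is convex and Lipschitz, and vanishes exactly on $Z^*=\times_sZ_s(v^*)$.

Let $\operatorname{loss}(x)$ be the largest amount, over initial states, by which the worst-case cost of $x$ exceeds $v^*$. By monotonicity and contraction, $\operatorname{loss}(x)\le\operatorname{gap}(x,y)/(1-\lambda)$, and
$$\min\{\operatorname{gap}(x,y),\operatorname{loss}(x)\}\ \ge\ F^{x,y'}(v^*)_s-v^*_s\qquad\text{for all } s \text{ and all } y'\in\mathbb P.\tag{2.1}$$

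**Ellipsoidal and KL uncertainty sets.** Given a nominal kernel $\hat y$ and a radius $\alpha>0$, these are the sets
$$\mathbb P_s=\Big\{y_s\in\prod_a\Delta(J_{sa})\ :\ \sum_a\phi_{sa}(y_{sa})\le\alpha\Big\}.$$
In the ellipsoidal case, $J_{sa}$ contains all states and $\phi_{sa}=\frac12\|\cdot-\hat y_{sa}\|^2$. In the Kullback-Leibler (KL) case, $J_{sa}$ is the support of $\hat y_{sa}$ and $\phi_{sa}=\mathrm{KL}(\cdot,\hat y_{sa})$. We call a state *unsaturated* if the radius constrains the adversary there, in the sense that
$$v_s^*<\min_a\Big(c_{sa}+\lambda\max_{j\in J_{sa}}v^*_j\Big).$$

**FOM-VI.** We use the $\ell_2$ setup recommended in [8], with exact projections and the stepsizes prescribed there:
$$\tau=\frac1{L\sqrt A},\qquad\sigma=\frac{\sqrt A}{L},\qquad L=\frac{\lambda\sqrt S\,c_\infty}{1-\lambda}.$$
The algorithm starts from $v^1=0$ and a feasible $z^0$. Epoch $\ell$ continues from the last iterate and takes $T_\ell\ge1$ steps at every state:
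$$\begin{aligned}x_s^{t+1}&=\Pi_{\Delta(A)}\big(x_s^t-\tau(c_{sa}+\lambda\langle y^t_{sa},v^\ell\rangle)_a\big),\\ y_s^{t+1}&=\Pi_{\mathbb P_s}\big(y_s^t+\sigma\lambda(2x_s^{t+1}-x_s^t)\otimes v^\ell\big).\end{aligned}\tag{2.2}$$
It then sets $v^{\ell+1}=F^{\bar x,\bar y}(v^\ell)$, where $(\bar x,\bar y)$ averages the $T_\ell$ new iterates with weights $t^p$, $p\ge0$. After $k$ epochs and $T=T_1+\dots+T_k$ steps, the output $\bar z^T=(\bar x^T,\bar y^T)$ averages $z^1,\dots,z^T$ with the same weights.

## 3 Convergence of FOM-VI

We start from the basic guarantee. Its second part is the bound of [8]. A short proof of both parts is in Appendix A.

**Proposition 3.1.** *If $T_\ell\to\infty$, then $v^\ell\to v^*$ and $\operatorname{gap}(\bar z^T)\to0$. If $T_\ell=\ell^q$, then $\operatorname{gap}(\bar z^T)\le CT^{-q/(q+1)}$, where $C$ depends only on $S,A,\lambda,c_\infty,p,q$.*

### 3.1 Bounded epochs

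**Theorem 3.2.** *For every $\lambda\in(0,1)$ and $p\ge0$ there are an integer $A$ and constants $\kappa,C>0$ with the following property. For every integer $m\ge1$, there is an ellipsoidal instance with four states, $A$ actions and $c_\infty=1$ on which FOM-VI, started from the uniform policy and the nominal kernel, satisfies*
$$\operatorname{gap}(\bar z^T)\ge\kappa/m\qquad\text{and}\qquad\operatorname{loss}(\bar x^T)\ge\kappa/m$$
*whenever $T_1,\dots,T_k\le m$ and $T\ge Cm$.*

The proof is in Appendix B. Combining the theorem with Proposition 3.1, and taking $m=k^q$ for part (b), gives the following.

**Corollary 3.3.** *Fix $\lambda\in(0,1)$ and $p\ge0$.*

*(a) A nondecreasing schedule gives $\operatorname{gap}(\bar z^T)\to0$ for all instances and initial points if and only if it is unbounded.*

*(b) Let $T_\ell=\ell^q$ for an integer $q\ge0$. The supremum of $\operatorname{gap}(\bar z^T)$ over ellipsoidal instances with $S=4$, $c_\infty=1$ and $A$ as in Theorem 3.2 is $\Theta(T^{-q/(q+1)})$.*

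**The limit cycle.** At one state of our instance, the policy $X\in[-1,1]$ and the kernel $Y$ rotate around their equilibrium with very little damping. The value of this state fluctuates like $XY$. At another state, the decision maker moves toward the first state whenever it looks cheap, that is, whenever $XY<0$. The value of this second state feeds back into the first. With $\theta=\lambda^2/64$, the iterates follow
$$\dot X=-\Gamma(X,Y),\qquad\dot Y=X,\qquad\Gamma(X,Y)=Y+\frac{\theta\min\{XY,0\}}{1-\theta X},\tag{3.1}$$
projected on the strip $|X|\le1$.

Inside the strip, $X^2+Y^2$ is conserved where $XY\ge0$, and $X^2+Y^2-\frac23\theta X^3$ is conserved where $XY\le0$. Let $R\in(0,1)$ solve $R^2+\frac23\theta R^3=1$. The solution from $(0,1)$ then passes through
$$(0,1)\to(-R,0)\to(0,-R)\to\Big(1,-\sqrt{\tfrac23\theta(1-R^3)}\Big)\to(1,0)\to(0,1).\tag{3.2}$$
Because $R<1$, it meets the wall $X=1$ transversally, strictly below the axis, and slides along the wall to $(1,0)$. Nearby solutions do the same, so they merge with this periodic orbit in finite time. The argument works for every $\theta>0$, which is why a small discount factor does not help.

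### 3.2 The rate on a fixed instance

We call an instance *regular* if there is a constant $C$ such that the following hold at every state $s$.

- **(R1)** For all $u,w$, every saddle point of $F^{x,y}(v^*)_s+\langle u,x_s\rangle+\langle w,y_s\rangle$ on $\Delta(A)\times\mathbb P_s$ is within $C(\|u\|+\|w\|)$ of $Z_s(v^*)$.
- **(R2)** For all $v$, every point of $Z_s(v^*)$ is within $C\|v-v^*\|_\infty$ of $Z_s(v)$.

The solution need not be unique. The next proposition is proved in Appendix C.

**Proposition 3.4.**

*(a) An ellipsoidal or KL instance whose states are all unsaturated is regular.*

*(b) For every $\lambda$ and $\hat y$, almost every $\alpha$ and almost every cost vector, the ellipsoidal and KL instances are regular.*

*(c) For every $\lambda$ and all polytopes $\mathbb P_s$, almost every cost vector gives a regular instance.*

On a regular instance, the error of a warm-started Bellman update is *quadratic* in the distance to the solution, whatever the epoch length. This leads to the following theorem, proved in Appendix D. Its constants depend on the instance.

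**Theorem 3.5.** *Consider a regular instance and any initial point.*

*(a) If $T_\ell\to\infty$, there is $z^\infty\in Z^*$ such that every iterate $z^t$ of epoch $\ell$ satisfies*
$$\|z^t-z^\infty\|+\|v^\ell-v^*\|_\infty=O(\lambda^\ell).$$

*(b) If in addition $T_\ell$ grows at most polynomially, then $\operatorname{gap}(\bar z^T)=O(T^{-(p+1)})$. For ellipsoidal and KL sets, $\operatorname{gap}(\bar z^T)=\Theta(T^{-(p+1)})$ as soon as $(y_s^t)_{t\ge1}$ is nonconstant at some unsaturated state $s$.*

*(c) There are $\delta>0$ and $\vartheta<1$ such that the following holds for every schedule. If some epoch starts with $(z,v)$ within $\delta$ of $Z^*\times\{v^*\}$, then the conclusion of (a) holds with $\vartheta$ in place of $\lambda$.*

**Remark 3.6.** The instances of Theorem 3.2 are regular. By part (c), bounded epochs therefore fail for a global reason: a locally attracting solution coexists with a persistent oscillation. This is consistent with the good behavior of $q=0$ in the experiments of [8].

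### 3.3 Iteration complexity

Consider a regular instance and $T_\ell=\ell^q$ with $q\ge1$. By Theorem 3.5, the output reaches gap $\epsilon$ in $O(\epsilon^{-1/(p+1)})$ steps, and the last iterate does so in $O(\log^{q+1}\epsilon^{-1})$ steps.

To remove the extra logarithms we need bounded epochs, and Theorem 3.2 shows that the bound cannot be fixed in advance. It can be found during the run. Let $r_\ell$ be $\|v^{\ell+1}-v^\ell\|_\infty$ plus the largest distance between an iterate of epoch $\ell$ and the point at which that epoch started. Set
$$T_1=1,\qquad T_{\ell+1}=T_\ell+\mathbf 1\{r_\ell>1/\ell\}.\tag{3.3}$$

**Corollary 3.7.** *On a regular instance, from any initial point, the schedule (3.3) is eventually constant and $z^t$ converges linearly in $t$ to a point of $Z^*$. The last iterate thus reaches gap $\epsilon$ in $O(\log\epsilon^{-1})$ steps.*

The proof is in Appendix D.

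**Scope.** Our results concern the $\ell_2$ setup only. The number of actions in Theorem 3.2 is very large and has not been optimized. Each state has at most three distinct actions, and the copies serve to give the states different effective stepsizes and radii. The proof uses a starting point that treats copies alike, so it does not cover the random initialization suggested in [8].

## A Details on the primal-dual step

Fix a state and drop its index. Write $\mathcal L_v(x,y)=F^{x,y}(v)_s$, and let $z^+=\Phi_v(z)$ denote the step (2.2). The vector $v^*$ and all $v^\ell$ lie in $[0,c_\infty/(1-\lambda)]^S$. For $v$ in this cube, let $\tilde v$ be $v$ minus its mean, and let $Kx=\lambda x\otimes\tilde v$.

Adding a constant to $v$ changes neither projection in (2.2). So $\Phi_v$ is the primal-dual step for $\langle c,x\rangle+\langle Kx,y\rangle$, which equals $\mathcal L_v$ up to a constant. Since $\|K\|=\lambda\|\tilde v\|\le L/2$ and $\tau\sigma L^2=1$, the form
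$$\|z\|_v^2=\|x\|^2/\tau+\|y\|^2/\sigma-2\langle Kx,y\rangle$$
lies between $\frac12$ and $\frac32$ times $\|x\|^2/\tau+\|y\|^2/\sigma$.

The optimality conditions of the projections say that $z^+$ is a saddle point of $\mathcal L_v$ plus linear terms as in (R1), with
$$u=(x^+-x)/\tau-K^\top(y^+-y),\qquad w=K(x^+-x)-(y^+-y)/\sigma.\tag{A.1}$$
Adding the two conditions gives the inequality of Chambolle and Pock [3]: for all feasible $z'$,
$$\mathcal L_v(x^+,y')-\mathcal L_v(x',y^+)\le\tfrac12\|z-z'\|_v^2-\tfrac12\|z^+-z'\|_v^2-\tfrac12\|z^+-z\|_v^2.\tag{A.2}$$

**Proof of Proposition 3.1.** Let $\varepsilon_\ell=\|v^\ell-v^*\|_\infty$. Multiply (A.2) by the weights and sum by parts over epoch $\ell$. The weights are nondecreasing, and their mean over an epoch is at least $1/(p+1)$ times the last one. Hence the epoch average satisfies
$$\max_{y'}\mathcal L_{v^\ell}(\bar x,y')-\min_{x'}\mathcal L_{v^\ell}(x',\bar y)\le C/T_\ell .$$
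Both $v_s^{\ell+1}$ and $F(v^\ell)_s$ lie between these two terms. Therefore $\varepsilon_{\ell+1}\le\lambda\varepsilon_\ell+C/T_\ell$, and the epoch average has gap at most $C/T_\ell+2\varepsilon_\ell$.

If $T_\ell\to\infty$, both quantities tend to zero. The output is a convex combination of the epoch averages in which the share of each fixed epoch vanishes, so its gap tends to zero too.

If $T_\ell=\ell^q$, then $\varepsilon_\ell=O(\ell^{-q})$ and epoch $\ell$ has total weight $\Theta(\ell^{p(q+1)+q})$. The gap of the output is then $O(k^{-q})=O(T^{-q/(q+1)})$. ∎

## B Proof of Theorem 3.2

We define the instance, reduce FOM-VI to a few scalar recursions, and show that these follow the orbit (3.2). We then bound the error of the output.

Let $n$ be an integer, large in terms of $\lambda$ and $p$ only. Constants in $O(\cdot)$ depend only on $\lambda$. Set
$$\gamma=\frac1n,\qquad N=n^5,\qquad A=4n^8,\qquad\alpha=n^4,\qquad\eta=\frac\gamma m,\qquad h=\frac{2\eta}{1-\lambda}.$$

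**The instance.** Let $\pi=\frac14(1,1,1,1)$. The actions are as follows.

| State | Type | Copies | Cost | Nominal row |
|---|---|---|---|---|
| 1 | $\pm$ | $N$ each | $\frac12\pm\lambda h\gamma$ | $\pi\pm\frac18(e_3-e_4)$ |
| 2 | active | $2N$ | $\frac12$ | $\pi$ |
| 1 and 2 | idle | $A-2N$ | $1$ | $\pi$ |
| 3 | off | $A/2$ | $\frac12+h$ | $\pi$ |
| 3 | on | $A/2$ | $\frac12+h+h\gamma^{4/3}$ | $\pi+\frac18(e_1-e_2)$ |
| 4 | active | $A$ | $\frac12+h$ | $\pi$ |

Here $c_\infty=1$ and $\lambda h/L=\eta$, so
$$2N\tau\lambda h\gamma=\eta,\qquad\frac{\sigma\lambda h}{2N}=\eta\gamma,\qquad\frac A4\tau\lambda h\gamma=\frac{\eta n^3}2.\tag{B.1}$$

**Reduced variables.** Projections commute with permutations of copies, so all iterates treat copies alike. For such a kernel, the ball constraint keeps every row within $\sqrt{2\gamma}<1/8$ of its nominal row, and within $\gamma^2$ at states 3 and 4. The nonnegativity constraints are therefore slack. After centering $v$, the projection on $\mathbb P_s$ simply rescales the deviation from $\hat y_s$.

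Write the deviations of types $\pm$ at state 1 as $f\pm g$, and that of the active type at state 2 as $f'$. We will see that the idle rows stay nominal. The constraints then read $\|f\|^2+\|g\|^2\le\gamma$ and $\|f'\|^2\le\gamma$.

Let $X$ be the total probability of type $+$ minus that of type $-$. Let $G$ be the total probability of type "on". With the unit vector $d=\frac12(-1,-1,1,1)$, define
$$Y=1+\frac{\langle g,d\rangle}\gamma,\qquad W=\frac{v_1-v_2}{h\gamma},\qquad U=\frac{v_3-v_4}{8h\gamma},\qquad D=\frac{\langle v,d\rangle}h .$$
Then $\nu=\tilde v/h$ equals $Dd+\frac12\gamma W(e_1-e_2)+4\gamma U(e_3-e_4)$.

**The first epoch.** Since $v^1=0$, the kernel does not move. The first policy step gives the idle actions probability zero, because otherwise the other actions would have total mass above $N\tau=n/(2L)\ge1$.

An action with probability zero keeps it as long as its gradient coordinate is largest. This holds for the idle actions whenever $\|\tilde v\|=O(h)$, and their rows then stay nominal.

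Each step of the first epoch decreases $X$ by $\eta$. So epoch 2 starts with $X=O(\gamma)$, $Y=1$, $W=O(\gamma)$, $U=O(\gamma^{1/3})$ and $D=1+O(\gamma)$.

**Lemma B.1.** *From epoch 2 on, as long as $|Y|\le3$, we have $|W|\le4$, $|U|\le\frac12$ and $D=1+O(\sqrt\gamma)$. Each step satisfies*
$$\begin{aligned}X^+&=\Pi_{[-1,1]}\big(X-\eta(Y+U+O(\gamma^{1/3}))\big),\\Y^+&=Y+\eta\big(X+O(\gamma^{1/3})\big),\\G^+&=\Pi_{[0,1]}\big(G-\tfrac1{16}\eta n^3(W+O(\gamma^{1/3}))\big).\end{aligned}\tag{B.2}$$
*With bars denoting averages over epoch $\ell$, each value update satisfies*
$$W^{\ell+1}=\lambda\bar X(\bar Y+U^\ell)+O(\gamma^{1/3}),\qquad U^{\ell+1}=\tfrac\lambda{64}\bar GW^\ell+O(\gamma^{1/3}).\tag{B.3}$$

*Proof.* Assume by induction that the bounds on $W,U,D$ have held so far. By (B.1), a kernel step adds $\eta\gamma(\nu,(2X^+-X)\nu)$ to $(f,g)$ and adds $\eta\gamma\nu$ to $f'$. Each is then projected on a ball of radius $\sqrt\gamma$, which multiplies it by a factor $1-O(\eta\sqrt\gamma)$.

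It follows that $f=\sum_t\beta_t\nu_t$ and $g=\sum_t\beta_t(2X^{t+1}-X^t)\nu_t$ for some $\beta_t\ge0$. Since $\langle\nu_t,d\rangle\ge\frac12$ and $\|f\|\le\sqrt\gamma$, we have $\sum_t\beta_t\le2\sqrt\gamma$. The part of $\nu_t$ orthogonal to $d$ is $O(\gamma)$. So the parts of $f$ and $g$ orthogonal to $d$ are $O(\gamma^{3/2})$, and the same holds for $f'$.

Let $\Sigma$ be the sum of $\eta\gamma D$ over the steps taken since the start of epoch 2. Until the first active projection, $\langle f,d\rangle=\Sigma$. Immediately after an active projection, $(f,g)$ has norm $\sqrt\gamma$ and its other components are $O(\gamma)$, so $\langle f,d\rangle\ge\sqrt\gamma-O(\gamma^{3/2})$. All other steps increase $\langle f,d\rangle$, and it never exceeds $\Sigma$ or $\sqrt\gamma$. Therefore
$$\langle f,d\rangle=\min\{\Sigma,\sqrt\gamma\}+O(\gamma^{3/2}).$$
The same argument applies to $f'$. Hence
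$$\langle f-f',\nu\rangle=O(\gamma^{3/2}),\qquad\langle g,\nu\rangle=\gamma(Y-1)+O(\gamma^{3/2}).\tag{B.4}$$

Write $Q$ for the cost of an action plus its discounted continuation value. By (B.4) and the table,
$$Q_+-Q_-=2\lambda h\gamma\big(Y+U+O(\sqrt\gamma)\big),\qquad Q_{\rm on}-Q_{\rm off}=\tfrac18\lambda h\gamma\big(W+O(\gamma^{1/3})\big).$$
The policy steps are
$$X^+=\Pi_{[-1,1]}\big(X-N\tau(Q_+-Q_-)\big),\qquad G^+=\Pi_{[0,1]}\big(G-\tfrac A4\tau(Q_{\rm on}-Q_{\rm off})\big).$$
With (B.1), these give the first and third lines of (B.2). The second line follows from $X^+-X=O(\eta)$ and
$$Y^+-1=\big(1-O(\eta\sqrt\gamma)\big)\big(Y-1+\eta D(2X^+-X)\big).$$

At the end of the epoch,
$$\begin{aligned}v_1^{\ell+1}-v_2^{\ell+1}&=\lambda h\langle\bar f-\bar f',\nu\rangle+\tfrac12\bar X(\bar Q_+-\bar Q_-),\\v_3^{\ell+1}-v_4^{\ell+1}&=\bar G(\bar Q_{\rm on}-\bar Q_{\rm off})+O(h\gamma^2).\end{aligned}$$
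This is (B.3), which preserves $|W|\le4$ and $|U|\le\frac12$ for large $n$. Finally, up to $O(h\sqrt\gamma)$, the new value is $\frac12+\lambda\langle\pi,v^\ell\rangle$ at states 1 and 2, and is larger by $h$ at states 3 and 4. This estimate uses only $\|\nu\|\le2$ and the bounds on $W$ and $U$. So $D^{\ell+1}=1+O(\sqrt\gamma)$ with a constant independent of $\ell$. ∎

From now on, step $t$ takes place at *time* $\eta t$. An epoch lasts at most $\eta m=\gamma$.

**Lemma B.2.** *From time $4\gamma^{1/3}$ on, as long as $|Y|\le3$,*
$$Y+U=\Gamma(X,Y)+O(\gamma^{1/4}),$$
*and $G=1$ whenever $XY\le-\gamma^{1/4}$.*

*Proof.* Let $(X,Y)$ be the current point, and consider the three preceding time windows of length $\gamma^{1/3}$. Each contains at least $\gamma^{-2/3}-2$ complete epochs. By (B.2), the iterates and epoch averages in these windows equal $(X,Y)+O(\gamma^{1/3})$. So (B.3) gives
$$W^{\ell+1}=\lambda X(Y+U^\ell)+O(\gamma^{1/3}),\qquad U^{\ell+2}=\theta\,\bar G^{\ell+1}X(Y+U^\ell)+O(\gamma^{1/3}).\tag{B.5}$$
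Since $\theta\le1/64$ and $|X|\le1$, iterating (B.5) over the first window shows that afterwards
$$|U|\le\frac{|XY|}{63}+O(\gamma^{1/3}),\qquad|W-\lambda XY|\le\frac{\lambda|XY|}{63}+O(\gamma^{1/3}).$$
If $|XY|<\gamma^{1/4}$, then both $U$ and $\Gamma(X,Y)-Y$ are $O(\gamma^{1/4})$, and we are done.

Otherwise, in the last two windows $W$ has the sign of $XY$ and $|W|\ge\lambda\gamma^{1/4}/2$. By (B.2), $G$ moves toward $\mathbf 1\{XY<0\}$ at speed $\Omega(n^{11/4})$ until it gets there. It therefore has this value throughout the third window. In that window the recursion for $U$ in (B.5) is, up to $O(\gamma^{1/3})$, a contraction of ratio at most $1/64$ with fixed point $\Gamma(X,Y)-Y$. ∎

**Following the cycle.** Let $P$ be the period of the orbit (3.2). This orbit has $|Y|\le1$, and its first arc enters the region $XY<-1/3$. By continuous dependence and the transversal contact with the wall, there are $\delta_0,c_0>0$, depending only on $\lambda$, such that every solution of (3.1) starting within $\delta_0$ of $(0,1)$:

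- is exactly at $(0,1)$ at some time in $[P/2,2P]$;
- satisfies $|Y|\le2$ until then;
- spends a time interval of length $c_0$ in $\{XY\le-1/3\}$ on the way.

We use a standard fact on projected dynamical systems [5]. For a bounded Lipschitz field and a convex polyhedron, the projected Euler scheme converges to the unique projected solution as the step tends to zero. The convergence is uniform over bounded time intervals and compact sets of initial points. Since projections are nonexpansive, Gronwall's inequality shows that errors $\xi_t$ in the field move the scheme by $O(\eta\sum_t\|\xi_t\|)$ on such an interval.

The field in (3.1) is Lipschitz on $[-1,1]\times[-3,3]$. By Lemmas B.1 and B.2, $(X,Y)$ follows its projected Euler scheme with step $\eta\le\gamma$. The errors are $O(\gamma^{1/4})$, except before time $4\gamma^{1/3}$, when they are $O(1)$.

Take $n$ large, and suppose that $(X,Y)$ is within $\delta_0$ of $(0,1)$ at some step. The iterates then track the solution from that point with an error that tends to zero as $n\to\infty$, uniformly in $m$ and in the schedule. So they keep $|Y|<3$ and return within $\delta_0$ of $(0,1)$ after a lap of duration between $P/3$ and $2P$. By Lemma B.2, $G=1$ during at least $c_0/(2\eta)$ steps of this lap. The hypothesis holds at the start of epoch 2, so by induction the laps continue for the whole run.

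Suppose that $\eta T\ge16P$, that is, $T\ge Cm$ with $C=16Pn$. Then the steps between $T/2$ and $T$ contain at least $\eta T/(8P)$ complete laps. Each of these steps has weight at least $(T/2)^p$, and the total weight is at most $T^{p+1}$. The output therefore plays "on" with probability
$$\bar G^T\ge c_1:=\frac{2^{-p}c_0}{16P}.\tag{B.6}$$

**The action "on" is suboptimal.** The smallest cost at each state is within $h$ of $\frac12$, so $\|\tilde v^*\|=O(h)$. By concavity, there is an optimal kernel that treats copies alike. Put $B=\frac12+\lambda\langle\pi,v^*\rangle$ and $E=\max\{v_2^*-v_1^*,0\}$. The Bellman equation gives
$$v_2^*=B+\lambda\sqrt\gamma\,\|\tilde v^*\|,\qquad v_4^*=B+h+O(h\gamma^2),\qquad -E/8\le v_3^*-B-h\le O(h\gamma^2).$$
In particular $v_4^*-v_2^*\ge h/2$, so $\|\tilde v^*\|\ge h/3$.

At state 1, the adversary can cancel the cost difference between the types $\pm$ by choosing $g=-h\gamma\tilde v^*/\|\tilde v^*\|^2$, which has norm at most $3\gamma$. It can then take $f$ along $\tilde v^*$ with norm $\sqrt\gamma-O(\gamma^{3/2})$. This yields
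$$v_1^*\ge v_2^*-O(h\gamma^{3/2})-\tfrac18|v_3^*-v_4^*|.$$
Hence $E\le O(h\gamma^{3/2})+E/64$, and so $E=O(h\gamma^{3/2})$. By (B.6), for large $n$,
$$F^{\bar x^T,\hat y}(v^*)_3-v_3^*\ \ge\ \bar G^T\big(h\gamma^{4/3}-E/8\big)-O(h\gamma^2)\ \ge\ \tfrac12c_1h\gamma^{4/3}=\frac{c_1\gamma^{7/3}}{(1-\lambda)m}.$$
The theorem follows from (2.1), with $\kappa=c_1\gamma^{7/3}/(1-\lambda)$. ∎

The optimal kernel used above has positive entries, and $v^*$ is not constant. So every state is unsaturated, and Proposition 3.4(a) justifies Remark 3.6.

## C Proof of Proposition 3.4

Fix a state and drop its index. Constants $C,c'>0$ depend on the instance and may change from line to line. Put
$$Q_a(y)=c_a+\lambda\langle y_a,v^*\rangle,\qquad V(x)=\max_{y\in\mathbb P_s}\langle x,Q(y)\rangle.$$
The feasible set is bounded, so it suffices to check (R1) and (R2) for small perturbations. Let $(x,y)$ be a saddle point as in (R1), and let $\delta=\|u\|+\|w\|$. Its unperturbed duality gap is $O(\delta)$, so
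$$V(x)\le v_s^*+C\delta,\qquad\min_aQ_a(y)\ge v_s^*-C\delta.\tag{C.1}$$

For ellipsoidal and KL sets, put $\phi=\sum_a\phi_a$ and $M_a=c_a+\lambda\max_{j\in J_a}v_j^*$. In both cases $\phi$ is $1$-strongly convex and Hölder continuous with exponent $\frac12$.

### C.1 Unsaturated states

Fix $M$ with $v_s^*<M<\min_aM_a$. For $\beta\ge0$, let $y_a(\beta)$ maximize $\beta Q_a-\phi_a$ on $\Delta(J_a)$, and let $\psi_a(\beta)$ be the resulting value of $Q_a$. The map $y_a(\cdot)$ is Lipschitz. The function $\psi_a$ is nondecreasing with limit $M_a$, so the interval $\{\psi_a\le M\}$ is compact or empty.

**The slope of $\psi_a$ on this interval is at least some $c'>0$.** In the KL case, $y_{aj}(\beta)$ is proportional to $\hat y_{aj}e^{\beta\lambda v^*_j}$. The slope is $\lambda^2$ times the variance of $v^*$ under this distribution. It is continuous, and positive when $\psi_a<M_a$.

In the ellipsoidal case, $y_{aj}(\beta)=\max\{\hat y_{aj}+\beta\lambda v_j^*-\zeta,0\}$ for a scalar $\zeta$. This is piecewise affine in $\beta$. On a piece with support $J$, the slope of $\psi_a$ is $\lambda^2\sum_{j\in J}(v_j^*-\operatorname{mean}_Jv^*)^2$.

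For $\beta>0$, the support contains a maximizer of $v^*$. This is clear if $\zeta<\beta\lambda\max v^*$. Otherwise $y_a(\beta)\le\hat y_a$, so equality holds and the support consists of maximizers. When $\psi_a<M_a$, the support also contains a non-maximizer, so the slope is positive. There are finitely many supports, which proves the claim.

**Comparison with the best response.** For small $\delta$, (C.1) gives $V(x)\le M$. Since $\alpha>0$, there is a multiplier $\mu\ge0$ with
$$V(x)=\max_{y'\in\prod_a\Delta(J_a)}\big\{\langle x,Q(y')\rangle-\mu(\phi(y')-\alpha)\big\}.$$
Choosing $y'$ with $Q_a(y')=M_a$ for all $a$ shows that $\mu\ge c'$. The best response $y^x$ to $x$ is therefore unique, with rows $y_a(\beta_a)$ where $\beta=x/\mu$. By strong convexity,
$$\langle x,Q(y')\rangle\le V(x)-\tfrac\mu2\|y'-y^x\|^2\qquad\text{for all }y'\in\mathbb P_s.\tag{C.2}$$
Since $y$ maximizes $\langle x,Q(\cdot)\rangle+\langle w,\cdot\rangle$, this gives $\|y-y^x\|\le C\delta$.

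**The error bound.** The policy $x$ minimizes $\langle\cdot,Q(y)+u\rangle$. So on its support, $\psi_a(\beta_a)$ is within $C\delta$ of $\min_{a'}\psi_{a'}(\beta_{a'})$. We also have
$$\min_a\psi_a(\beta_a)\le v_s^*\le V(x)=\sum_ax_a\psi_a(\beta_a).$$
It follows that
$$\psi_a(\beta_a)\ge v_s^*-C\delta\ \text{ for all }a,\qquad\psi_a(\beta_a)\le v_s^*+C\delta\ \text{ if }\beta_a>0.$$

An exact saddle point $(x^*,y^*)$ satisfies the same relations with $\delta=0$ and some vector $\beta^*\neq0$. If $\beta_a\ne\beta_a^*$, apply the upper bound to the larger of the two and the lower bound to the smaller. The slope bound then gives $|\beta_a-\beta_a^*|\le C\delta$. Since $x=\beta/\|\beta\|_1$ and the maps $y_a(\cdot)$ are Lipschitz, we obtain $\|(x,y)-(x^*,y^*)\|\le C\delta$.

This proves (R1) and shows that $Z_s(v^*)$ is a single point. Any point of $Z_s(v)$ is a saddle point as in (R1), with $u_a=\lambda\langle y_a,v-v^*\rangle$ and $w=\lambda x\otimes(v-v^*)$. So (R2) holds too, which proves part (a).

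### C.2 Strictly saturated states

Call the state *strictly saturated* if there are an action $b$ and a kernel $y^\dagger$ such that $v^*$ has a unique maximizer $j$ on $J_b$, and
$$y_b^\dagger=e_j,\qquad\phi(y^\dagger)<\alpha,\qquad Q_a(y^\dagger)>Q_b(y^\dagger)\ \text{ for all }a\ne b.$$
Then $v_s^*=M_b$, and
$$Z_s(v^*)=\{e_b\}\times\{y\in\mathbb P_s:\ y_b=e_j,\ Q_a(y)\ge Q_b(y)\text{ for all }a\}.$$
The same description holds for $v$ near $v^*$, with $Q$ computed from $v$. Mixing an optimal kernel with $y^\dagger$ in proportion $C\|v-v^*\|_\infty$ restores the inequalities. This proves (R2).

For (R1), we have $V(x)\ge\langle x,Q(y^\dagger)\rangle\ge v_s^*+c'(1-x_b)$. So (C.1) gives $\|x-e_b\|\le C\delta$. Thus $y$ maximizes $Q_b+\langle w',\cdot\rangle$ on $\mathbb P_s$ for some $w'$ with $\|w'\|\le C\delta$.

Let $\xi=1-y_{bj}$. Replacing row $b$ of $y$ by $e_j$ raises $\phi$ by at most $C\sqrt\xi$. Mixing the result with $y^\dagger$ in proportion $\min\{1,C\sqrt\xi\}$ gives $y'\in\mathbb P_s$ with $y'_b=e_j$ and $\|y'-y\|\le C\sqrt\xi$. The optimality of $y$ implies
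$$c'\xi\le Q_b(y')-Q_b(y)\le C\delta\sqrt\xi .$$
Hence $\|y'-y\|\le C\delta$, and $\min_aQ_a(y')\ge v_s^*-C\delta$ by (C.1). Mixing once more with $y^\dagger$, in proportion $C\delta$, gives an optimal kernel. This proves (R1).

### C.3 Almost every instance is regular

We parametrize instances by their value vectors. Let $c^0$ be a cost vector with $c^0_{s1}=0$ for all $s$, let $F^0$ be its Bellman operator, and let $v\in\mathbb R^S$. The costs
$$c_{sa}=c^0_{sa}+v_s-F^0(v)_s$$
have optimal value vector $v$. Their saddle-point problems differ from those of $c^0$ only by constants. The map $(c^0,v)\mapsto c$ is Lipschitz from $\mathbb R^{SA}$ onto $\mathbb R^{SA}$, so it sends null sets to null sets. It therefore suffices to prove regularity for almost every $(c^0,v)$.

**Ellipsoidal and KL sets.** For almost every $(c^0,v)$, the entries of $v$ are distinct, and so are the numbers $M_a$ at each state. Let $b$ minimize $M_a$, and put
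$$\alpha_s=\min\Big\{\phi(y):\ y\in\prod_a\Delta(J_a),\ Q_a(y)\ge M_b\text{ for all }a\Big\}.$$
This number depends on $(c^0,v)$ but not on $\alpha$.

If $\alpha<\alpha_s$, the state is unsaturated. If $\alpha>\alpha_s$, take a minimizer and move each row $a\ne b$ slightly toward its best vertex. The result is a valid $y^\dagger$, so the state is strictly saturated. At most $S$ radii are thus exceptional for this $(c^0,v)$, and Fubini's theorem gives part (b).

**Polytopes.** The optimal policies and kernels are the solution sets of finite linear systems. By (C.1), $(x,y)$ violates these systems by $O(\delta)$. Hoffman's bound states that the distance to a nonempty polyhedron is at most a constant times the constraint violation, and this gives (R1).

The vertices of $Z_s(v)$ form a finite-valued semialgebraic map of $(c^0,v)$. By $C^1$ cell decomposition [12, Chapter 7], near almost every $(c^0,v)$ they are given by finitely many $C^1$ functions. Taking convex combinations gives (R2), and part (c) follows. ∎

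## D Proofs of Theorem 3.5 and Corollary 3.7

Let $\varepsilon_\ell=\|v^\ell-v^*\|_\infty$. Let $d_\ell$ be the largest distance, over states and in the norm $\|\cdot\|_{v^*}$, from the starting point of epoch $\ell$ to $Z_s(v^*)$. We derive one recursion for each quantity.

**Bound on $d_{\ell+1}$.** Fix a state, and let $z^+=\Phi_{v^*}(z)$. By (A.1) and (R1), the distance from $z^+$ to $Z_s(v^*)$ is at most $C\|z^+-z\|_{v^*}$. Apply (A.2) with $z'$ the saddle point nearest to $z$. Its left side is nonnegative, so
$$\operatorname{dist}(z^+)^2\le\operatorname{dist}(z)^2-C^{-2}\operatorname{dist}(z^+)^2.$$
Hence $\Phi_{v^*}$ reduces the distance by a factor $\rho<1$. Projections are nonexpansive, so $\|\Phi_v(z)-\Phi_{v^*}(z)\|\le C\|v-v^*\|_\infty$. Summing a geometric series over the epoch gives
$$d_{\ell+1}\le\rho^{T_\ell}d_\ell+C\varepsilon_\ell.\tag{D.1}$$

**Bound on $\varepsilon_{\ell+1}$.** Write $\mathcal L=\mathcal L_{v^\ell}$. By (R2), epoch $\ell$ starts within $C(d_\ell+\varepsilon_\ell)$ of some $z^\circ\in Z_s(v^\ell)$. By (A.2) with $z'=z^\circ$, the distance to $z^\circ$ in the norm $\|\cdot\|_{v^\ell}$ does not increase during the epoch. So all its iterates satisfy
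$$\|z^t-z^\circ\|\le C(d_\ell+\varepsilon_\ell).\tag{D.2}$$
The same inequality (A.2) bounds the two nonnegative quantities $\mathcal L(x^t,y^\circ)-\mathcal L(z^\circ)$ and $\mathcal L(z^\circ)-\mathcal L(x^\circ,y^t)$ by $C(d_\ell+\varepsilon_\ell)^2$. These three bounds pass to the epoch average. By bilinearity,
$$\begin{aligned}\mathcal L(\bar x,\bar y)-\mathcal L(z^\circ)={}&\big[\mathcal L(\bar x,y^\circ)-\mathcal L(z^\circ)\big]+\big[\mathcal L(x^\circ,\bar y)-\mathcal L(z^\circ)\big]\\&+\langle K(\bar x-x^\circ),\bar y-y^\circ\rangle .\end{aligned}$$
The left side is $v_s^{\ell+1}-F(v^\ell)_s$. Since $F$ is a $\lambda$-contraction,
$$\varepsilon_{\ell+1}\le\lambda\varepsilon_\ell+C(d_\ell+\varepsilon_\ell)^2.\tag{D.3}$$

**Local contraction.** Suppose that $\rho^{T_\ell}\le\rho_0<1$ from some epoch on, and fix $\vartheta$ with $\max\{\lambda,\rho_0\}<\vartheta<1$. Choose $\omega\in(0,1)$ with $\lambda+C\omega<\vartheta$, and put $\Lambda_\ell=\varepsilon_\ell+\omega d_\ell$. By (D.1) and (D.3),
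$$\Lambda_{\ell+1}\le\max\{\lambda+C\omega,\rho_0\}\,\Lambda_\ell+C\omega^{-2}\Lambda_\ell^2.$$
This is at most $\vartheta\Lambda_\ell$ once $\Lambda_\ell$ is small enough, and then $\Lambda_\ell=O(\vartheta^\ell)$. By (D.2), the iterates of epoch $\ell$ stay within $O(\Lambda_\ell)$ of its starting point. They therefore converge, at the same rate, to a point $z^\infty\in Z^*$. Taking $\rho_0=\rho$ proves part (c).

**Proof of part (a).** Proposition 3.1 gives $\varepsilon_\ell\to0$, and then (D.1) gives $d_\ell\to0$. Since $T_\ell\to\infty$, the local argument applies with $\rho_0=\lambda/2$ and any $\vartheta\in(\lambda,\sqrt\lambda)$. Now (D.3) reads
$$\varepsilon_{\ell+1}\le\lambda\varepsilon_\ell+O(\vartheta^{2\ell}),\qquad\vartheta^2<\lambda,$$
so $\varepsilon_\ell=O(\lambda^\ell)$. Then (D.1) gives $d_\ell=O(\lambda^\ell)$, and (D.2) gives $\|z^t-z^\infty\|=O(\lambda^\ell)$.

**Proof of part (b).** The total weight of epoch $\ell$ grows at most polynomially in $\ell$. By part (a), $\sum_tt^p\|z^t-z^\infty\|$ is therefore finite. Hence $\|\bar z^T-z^\infty\|=O(T^{-(p+1)})$. The gap is Lipschitz and vanishes at $z^\infty$, which gives the upper bound.

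For the lower bound, let $(x_s^*,y_s^*)$ be the unique saddle point at the unsaturated state $s$. By (C.2) with $x=x_s^*$,
$$\operatorname{gap}(\bar z^T)\ \ge\ v_s^*-\mathcal L_{v^*}(x_s^*,\bar y_s^T)\ \ge\ \frac\mu2\cdot\frac{\sum_{t\le T}t^p\|y_s^t-y_s^*\|^2}{\sum_{t\le T}t^p}.$$
The numerator is nondecreasing, and it is eventually positive because $(y_s^t)_{t\ge1}$ is not constant. The denominator is at most $T^{p+1}$. ∎

**Proof of Corollary 3.7.** If the schedule (3.3) were unbounded, Theorem 3.5(a) would give $r_\ell=O(\lambda^\ell)$. The length would then increase only finitely often, a contradiction. So the schedule is eventually constant, which means that $r_\ell\le1/\ell$ for all large $\ell$.

Let $(z,v)$ be a limit point of the pairs at which epochs start. Since $r_\ell\to0$, continuity gives $\Phi_v(z_s)=z_s$ at every state, and $F^{x,y}(v)=v$. By (A.1), $z_s\in Z_s(v)$ for all $s$. Hence $F(v)=v$, so $v=v^*$ and $z\in Z^*$. Some epoch therefore starts in the neighborhood of Theorem 3.5(c). The iterates converge geometrically in $\ell$, and hence in $t$, because the epochs are bounded. ∎
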